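# The Rate of Convergence Certified by the Orthogonality Test in Limited Memory Subspace Minimization Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory conjugate gradient methods, including the subspace minimization method RL_SMCG, keep their ordinary iteration as long as the relative distance from the gradient to the span of the last $m$ directions exceeds a threshold $\eta$. This paper asks what rate of convergence is guaranteed by passing this test. For $C^2$ strongly convex functions and $\eta=1$, the exact worst-case factor is found for every memory $m\ge2$ and every condition number $\kappa$. It is determined by the extreme eigenvalues of a Kac–Murdock–Szegő matrix. As $\kappa\to\infty$, the resulting speedup over steepest descent tends to $m$ for even $m$ and to $m\cos^2(\pi/2m)$ for odd $m$. For $0<\eta<1$, the limiting speedup is at most $1+1/(1-\eta^2)$ whatever the memory, and this constant is best possible. The slow runs are generated by RL_SMCG itself, from its standard starting direction, on $C^\infty$ functions of at most $m+3$ variables.

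## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is smooth and strongly convex, with minimizer $x^*$ and condition number $\kappa$.

The notation is $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k=\alpha_kd_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean, and $\operatorname{cond}$ is the spectral condition number. For $|c|<1$ we put $\bar c=\sqrt{1-c^2}$.

Subspace minimization conjugate gradient (SMCG) methods go back to Yuan and Stoer [16]. They obtain $d_k$ by minimizing a model of $f$ over $\operatorname{span}\{g_k,s_{k-1}\}$. With the curvature estimate of Dai and Kou [3], the direction is
$$d_k=\frac{(g^Ty\,g^Ts-s^Ty\,\|g\|^2)\,g+(g^Ty\,\|g\|^2-\rho\,g^Ts)\,s}{\rho\,s^Ty-(g^Ty)^2},\qquad \rho=\frac32\frac{\|y\|^2}{s^Ty}\|g\|^2,\tag{2}$$
where $g=g_k$, $s=s_{k-1}$ and $y=y_{k-1}$.

To detect the loss of orthogonality in conjugate gradient (CG) methods, Hager and Zhang [5] monitor
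$$\omega_k=\frac{\operatorname{dist}\{g_k,\mathcal S_k\}}{\|g_k\|},\qquad \mathcal S_k=\operatorname{span}\{d_j:\ \max(k-m,0)\le j<k\}.$$
Sun, Liu and Liu [15] combined this test with (2) in their algorithm RL_SMCG. It performs SMCG iterations while $\omega_k>\tilde\eta_0$, and otherwise switches to a regularized quasi-Newton (RQN) iteration in $\mathcal S_k$. Their experiments use $m=\min\{n,11\}$ and $\tilde\eta_0=10^{-9}$, and their analysis gives $\|g_k\|\to0$.

This design trusts the SMCG iteration whenever the test is passed. *How fast must a run converge if it keeps passing the test, and how does the answer depend on the memory and the threshold?* The closest earlier results leave this question open.

(i) Crowder and Wolfe [1] and Powell [13] showed that CG with a nonstandard first direction may converge only linearly on a quadratic. For CG eigenvalue solvers, Ovtchinnikov [12] obtained a two-step bound (see also [14]) whose factor is the one that appears below for $m=2$. These results involve no memory parameter.

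(ii) Karimi and Vavasis [7], building on Nemirovsky and Yudin [11], designed a different test, based on sums over long blocks of iterations. It certifies an accelerated rate, but their analysis does not concern $\omega_k$.

(iii) Kuruzov, Dorofeev and Gasnikov [9] studied exact minimization over a window of recent gradients and steps. For functions with Lipschitz gradient, they proved that a window of length $m\lesssim\sqrt\kappa$ may need $\Omega((\kappa/m)\log(1/\varepsilon))$ iterations, and that length $1.39\sqrt\kappa$ gives acceleration. They also gave smooth slow examples for the plane form of CG. Their window results determine orders of magnitude and concern exact orthogonality.

The contributions of this paper are as follows.

1. The exact worst-case factor of SMCG runs with $\omega_k\to1$ is determined for all $m\ge2$ and $\kappa>1$ (Theorem 1). The proof also gives the exact factor of the window method of [9] on $C^2$ functions (Corollary 1).
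2. For a threshold $0<\eta<1$, the benefit of memory is shown to saturate. The limiting speedup over steepest descent has order $\min\{m,1/(1-\eta^2)\}$, and its supremum over $m$ is exactly $1+1/(1-\eta^2)$ (Theorem 2).
3. The slow runs are produced by the complete algorithm RL_SMCG, with its own stepsize rule and line search (Theorem 3).

Section 2 defines the worst-case factor and constructs the slow runs. Section 3 proves the upper bounds and the main theorems. Section 4 evaluates the formulas, and Section 5 concludes.

## 2 Slow Runs That Pass the Orthogonality Test

### 2.1 The Worst-Case Factor

Fix $m\ge2$ and $0<\mu<L$, and let $\kappa=L/\mu$.

**Assumption 1.** $f\in C^2(\mathbb R^n)$ and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.

An *SMCG run* is an infinite sequence with $g_k\ne0$ such that $d_k$ is given by (2) for all large $k$ and $g_{k+1}^Td_k/g_k^Td_k\to0$. Thus the line search is asymptotically exact, and finitely many iterations of any other kind are allowed. The cubic regularization in [15] only rescales (2), so it is covered too.

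If $g_k^Ts_{k-1}=0$, then (2) reduces to
$$d_k=\frac{s^Ty\,\|g\|^2}{\frac32\|y\|^2\|g\|^2-(g^Ty)^2}\Big(-g+\frac{g^Ty}{s^Ty}\,s\Big).\tag{3}$$
Accordingly, a run is called *exact* if $s_k\neq0$ and $g_{k+1}^Ts_k=0$ for $k\ge0$, and
$$s_k=h_k\Big(-g_k+\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}\,s_{k-1}\Big),\qquad h_k>0,\quad k\ge1.\tag{4}$$

For $0\le\eta\le1$, define
$$R(m,\eta,\kappa)=\sup\ \limsup_{k\to\infty}\|x_k-x^*\|^{1/k},\qquad \Gamma(m,\eta,\kappa)=\kappa\,\frac{1-R}{1+R}.$$
The supremum is over all dimensions, all $f$ satisfying Assumption 1, and all SMCG runs with $\liminf\omega_k\ge\eta$. We call $\Gamma$ the *speedup*. The steepest descent factor $(\kappa-1)/(\kappa+1)$ has speedup $1$, and the linear CG factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ has speedup $\sqrt\kappa$.

### 2.2 Kac–Murdock–Szegő Matrices

Let $K_\nu(r)=(r^{|i-j|})_{i,j=1}^\nu$ for $0\le r<1$. By [6], its eigenvalues are
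$$\frac{1-r^2}{|1-re^{i\varphi_j}|^2},\qquad j=1,\dots,\nu,\tag{5}$$
where $\varphi_1<\dots<\varphi_\nu$ are the zeros in $(0,\pi)$ of $\sin(\nu+1)\varphi-2r\sin\nu\varphi+r^2\sin(\nu-1)\varphi$.

For $z=e^{i\varphi}$, the last expression equals $|1-rz|^2\sin\Theta$, where $\Theta$ is the argument of $z^\nu(z-r)/(1-rz)$. On $[0,\pi]$, $\Theta$ increases from $0$ to $(\nu+1)\pi$ and satisfies $\nu\varphi\le\Theta\le\nu\varphi+\pi$. Hence $\Theta(\varphi_j)=j\pi$. With $\varphi_{\nu+1}=\pi$, it follows that
$$\Pi_{\nu,r}(z):=1-rz+z^\nu(z-r)\quad\text{has the zeros }e^{\pm i\varphi_j},\ j\text{ odd},\ j\le\nu+1.\tag{6}$$

More generally, let $K$ be symmetric with unit diagonal and $K_{ij}=\gamma_i\cdots\gamma_{j-1}$ for $i<j$, where $0\le\gamma_i<1$. Then $K$ is the Gram matrix of the vectors $Z_1=e_1$, $Z_{i+1}=\gamma_iZ_i+\bar\gamma_ie_{i+1}$. Therefore
$$z^TK^{-1}z=z_1^2+\sum_{i=1}^{\nu-1}\frac{(z_{i+1}-\gamma_iz_i)^2}{1-\gamma_i^2},\qquad z\in\mathbb R^\nu.\tag{7}$$

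Define $\kappa_m(r)\ge1$ by
$$\kappa_m(r)=\operatorname{cond}K_m(r)\quad(m\text{ odd}),\qquad
\frac{(\kappa_m(r)+1)^2}{4\kappa_m(r)}=\frac{1+r^2}{1-r^2}\,\lambda_{\max}\big(K_{m/2}(r^2)\big)\quad(m\text{ even}).\tag{8}$$

**Lemma 1.** *The function $\kappa_m$ is an increasing bijection from $[0,1)$ onto $[1,\infty)$. With $t=(1+r)/(1-r)$, we have $\kappa_m(r)\le mt$ and $\lim_{m\to\infty}\kappa_m(r)=t^2$. As $r\to1$, the ratio $\kappa_m(r)/t$ tends to $m\cos^2(\pi/2m)$ for odd $m$ and to $m$ for even $m$.*

*Proof.* For $\nu\ge2$, the Perron root $\lambda_{\max}(K_\nu(r))$ increases strictly from $1$ to $\nu$ as $r$ goes from $0$ to $1$. Also, $\varphi_1\le\pi/\nu$ and $\varphi_\nu\ge\pi-\pi/\nu$. So by (5) the extreme eigenvalues of $K_\nu(r)$ tend to $t^{\pm1}$ as $\nu\to\infty$. Inserting these limits in (8) gives $\kappa_m(r)\to t^2$ for both parities.

(i) Let $m$ be odd. By (7), alternating the signs of the coordinates turns $K_m(r)^{-1}$ into a nonnegative matrix whose entries are nondecreasing in $r$. This proves monotonicity. By (5), $\lambda_{\min}\ge1/t$, so $\kappa_m\le mt$. As $r\to1$, the matrix $(1-r^2)K_m(r)^{-1}$ tends to the Laplacian of a path on $m$ vertices, whose largest eigenvalue is $4\cos^2(\pi/2m)$. This gives the limit.

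(ii) Let $m$ be even. Monotonicity and the limit follow directly from (8). Put $Y=t+1/t$, so that $r^2=(Y-2)/(Y+2)$. Since $\lambda_{\max}(K_{m/2}(r^2))\le1+(m/2-1)r^2$,
$$\kappa_m+2\le2Y+(m-2)Yr^2\le2Y+(m-2)(Y-2)\le mt+2.\qquad\square$$

We write $r_m(\kappa)$ for the solution of $\kappa_m(r)=\kappa$. For example, $r_2(\kappa)=(\kappa-1)/\sqrt{\kappa^2+6\kappa+1}$.

### 2.3 Three Families of Orthogonal Matrices

Our slow runs end in a spiral, on which each step applies a fixed orthogonal map and a fixed contraction. Spirals are also used in [1, 9]. We build the orthogonal maps from plane rotations, as in the Schur parametrization [4].

Fix orthonormal vectors $p,q$. Let $G(c)$ be the rotation with $Gp=cp+\bar cq$ and $Gq=cq-\bar cp$ that fixes $\{p,q\}^\perp$.

An *$(m,\eta)$-family* is a continuous family of orthogonal matrices $V(c)$, $0\le c<1$, with $V(c)p=p$, such that the vectors $v_j=V(c)^jq$, $0\le j<m$, do not depend on $c$ and satisfy
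$$v_1^Tv_0=0,\qquad\operatorname{dist}\{v_{m-1},\operatorname{span}(v_0,\dots,v_{m-2})\}\ge\eta.$$
Put
$$U(c)=G(c)V(c),\qquad A(c)=(I-cU(c))^T(I-cU(c)).$$
The matrix $A(c)$ commutes with $U(c)$. Its eigenvalues are $|1-cz|^2$, where $z$ runs over the zeros of $\det(I-zU(c))$. From $(I-cU^T)Up=\bar cq$ we obtain
$$A(c)^{-1}q=\frac1{\bar c}\sum_{j\ge0}c^jU(c)^{j+1}p,\qquad q^TA(c)^{-1}q=\frac1{1-c^2}.\tag{9}$$

**Lemma 2.** *(a) There is an $(m,1)$-family with $\operatorname{cond}A(c)=\kappa_m(c)$. Its dimension is $m+1$ for odd $m$ and $m+2$ for even $m$.*

*(b) Let $0<\eta<1$ and $\Gamma_\eta=1+1/(1-\eta^2)$. There is an $(m,\eta)$-family in dimension $m+3$ with*
$$\operatorname{cond}A(c)\le\max\Big\{4(m+1)^2,\ 1+\Gamma_\eta\Big(\frac{1+c}{1-c}+2m\Big)\Big\}.$$

*Proof.* Regard $V$ as a matrix on $p^\perp$, and set
$$D(z)=\det(I-zV),\qquad F(z)=q^T(I+zV)(I-zV)^{-1}q.$$
The $(p,p)$ entry of $I-zU$ is $1-cz$, and its Schur complement is $I-zV+\frac{(1-c)z(1+z)}{1-cz}qq^TV$. The matrix determinant lemma gives
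$$\det(I-zU)=\tfrac12D\,\big[(1+c)(1-z)+(1-c)(1+z)F\big]=(c-z)D+(1-c)(1+z)D_1.\tag{10}$$
Here $D_1=D(F+1)/2$ is the minor of $I-zV$ obtained by deleting the coordinate $q$. There are three constructions.

(i) Let $q=e_1$, and let $V$ be the cyclic shift of $e_1,\dots,e_m$. This is an $(m,1)$-family with $D=1-z^m$ and $D_1=1$. Hence $\det(I-zU)=\Pi_{m,c}(z)$, and this identity holds for every $m$ and every $|c|<1$. If $m$ is odd and $c\ge0$, the extreme angles in (6) are $\varphi_1$ and $\varphi_m$. Then (5) gives $\operatorname{cond}A(c)=\operatorname{cond}K_m(c)$.

(ii) For even $m$, let $q=e_1$ and
$$Ve_j=e_{j+1}\ (j<m),\qquad Ve_m=ce_1+\bar ce_{m+1},\qquad Ve_{m+1}=\bar ce_1-ce_{m+1}.$$
This is an $(m,1)$-family with $D=1+cz-z^m(z+c)$ and $D_1=1+cz$. Hence $\det(I-zU)=\Pi_{m/2,c^2}(z^2)$.

Let $\varphi_1$ be the first angle of $K_{m/2}(c^2)$. The extreme eigenvalues of $A(c)$ are $\lambda_\pm=1+c^2\pm2c\cos(\varphi_1/2)$, and
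$$\frac{(\lambda_++\lambda_-)^2}{4\lambda_+\lambda_-}=\frac{(1+c^2)^2}{|1-c^2e^{i\varphi_1}|^2}=\frac{1+c^2}{1-c^2}\,\lambda_{\max}\big(K_{m/2}(c^2)\big).$$
This completes (a).

(iii) Put $c'=\eta^2-1<0$ and $w=1/\Gamma_\eta$. Let $V'$ be the matrix $U(c')$ of (i), acting on a separate space with orthonormal basis $p',e'_1,\dots,e'_m$. On $p^\perp=\mathbb Re_0\oplus\mathbb R^{m+1}$, take
$$V=1\oplus V',\qquad q=\sqrt w\,e_0+\sqrt{1-w}\,p'.$$
For $1\le j\le m$ we have $(V')^jp'=c'(V')^{j-1}p'+\sqrt{1-c'^2}\,e'_j$. Thus $v_1^Tv_0=w+(1-w)c'=0$. The component of $v_{m-1}$ along $e'_{m-1}$ is $\sqrt{(1-w)(1-c'^2)}=\eta$, and the earlier $v_j$ have no such component. So this is an $(m,\eta)$-family.

Here $D=(1-z)\Pi_{m,c'}(z)$, and Cramer's rule gives $p'^T(I-zV')^{-1}p'=(1-c'z^m)/\Pi_{m,c'}(z)$. Therefore
$$F=w\,\frac{1+z}{1-z}+(1-w)\,\frac{1-B}{1+B},\qquad B=z\,\frac{z^m-c'}{1-c'z^m}.$$
By (10), $\det(I-U)=2(1-c)w\,\Pi_{m,c'}(1)\ne0$.

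Suppose $z=e^{i\varphi}$ is a zero of (10) with $0<\varphi\le\pi/(2m+2)$. Then $B=e^{i\Psi}$, where
$$0<\Psi=\varphi+2\arctan\Big(\frac{1+c'}{1-c'}\tan\frac{m\varphi}2\Big)\le(m+1)\varphi\le\frac\pi2.$$
In particular $D(z)\ne0$, so (10) gives
$$w\cot\frac\varphi2=\frac{1+c}{1-c}\tan\frac\varphi2+(1-w)\tan\frac\Psi2.$$
Since $\tan(\Psi/2)\le\frac4\pi(m+1)\frac\varphi2\le2m\tan(\varphi/2)$, we get
$$\sin^{-2}(\varphi/2)\le1+\Gamma_\eta\Big(\frac{1+c}{1-c}+2m\Big).$$
Every other zero with $0<\varphi\le\pi$ satisfies $\sin^{-2}(\varphi/2)\le4(m+1)^2$. Finally,
$$(1+c)^2\sin^2(\varphi/2)\le|1-ce^{i\varphi}|^2\le(1+c)^2,$$
and (b) follows. $\square$

### 2.4 Reaching a Spiral from the Standard Starting Direction

On a quadratic, exact steps from $d_0=-g_0$ terminate, so they never reach a spiral. We therefore let $c$ increase slowly from $0$ and let the Hessian follow it. The final interpolation by disjoint bump functions is a standard device; see, for example, [10].

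**Lemma 3.** *Let $0<r<1$, and suppose an $(m,\eta)$-family satisfies $\operatorname{cond}A(c)<\kappa$ for $0\le c\le r$. Then there are a $C^\infty$ function $f$ satisfying Assumption 1, quadratic near its minimizer $0$, and an exact run with $d_0=-g_0$, such that:*

*(a) $\omega_k\ge\eta$ for all $k\ge1$;*

*(b) $\|x_{k+1}\|=r\|x_k\|$ for all large $k$;*

*(c) $f_k-f_{k+1}=-\frac12g_k^Ts_k$ for all $k$;*

*(d) for $k\ge1$, the stepsize $\alpha_k$ lies in $[1,3]$ and minimizes the quadratic that interpolates $f_k$, $g_k^Td_k$ and $f(x_k+d_k)$.*

*Proof.* Let $h(c)=\big(\lambda_{\min}(A(c))\lambda_{\max}(A(c))/(\mu L)\big)^{1/2}$. For $0\le c\le r$, the spectra of $A(c)/h(c)$ lie in a compact subinterval of $(\mu,L)$.

For a large integer $N$, put $c_k=r\min\{k/N,1\}$ and $h_k=h(c_k)$. In this proof, $o(\cdot)$ refers to $N\to\infty$ and is uniform in $k$. The constants implied by $\asymp$ are independent of $k$ and $N$.

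*Step 1: the trajectory.* Let $W_0=I$, $\sigma_0=1$, and
$$W_{k+1}=W_kU(c_k),\qquad \sigma_{k+1}=\sigma_k\frac{c_{k+1}\bar c_k}{\bar c_{k+1}},\qquad q_k=W_kq,\qquad p_{k-1}=W_kp.$$
Then $p_k=c_kp_{k-1}+\bar c_kq_k$. Moreover, $q_{k+1}$ is orthogonal to $p_k$, and also to $q_k$ because $U(c)q=v_1$. Since $\sigma_{k+1}/\sigma_k=c_k+o(1)$, we may prescribe
$$g_k=\sigma_kq_k,\qquad s_k=-\frac{h_k\sigma_k}{\bar c_k}\,p_k,\qquad x_k=-\sum_{j\ge k}s_j,\qquad f_k=\frac12\sum_{j\ge k}h_j\sigma_j^2.$$

These data satisfy $s_0=-h_0g_0$, $g_{k+1}^Ts_k=0$ and $s_k^Ty_k=-g_k^Ts_k=h_k\sigma_k^2$, which gives (c). Also
$$\frac{g_k^Ty_{k-1}}{s_{k-1}^Ty_{k-1}}\,s_{k-1}=-\sigma_k\frac{c_k}{\bar c_k}\,p_{k-1},$$
which gives (4). By (3), $d_k=\tau_ks_k$ for $k\ge1$, where
$$\tau_k=\frac{h_{k-1}}{h_k}\cdot\frac2{3+\sigma_k^2/\sigma_{k-1}^2}\in[0.4,\,0.7]$$
for large $N$. Property (d) will hold if $f$ takes, at $z_k=x_k+d_k$, the value
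$$\hat f_k=f_{k+1}+(1-\tau_k)^2(f_k-f_{k+1}).$$

*Step 2: the test.* Let $j=\min\{k,m-1\}$ and $i=k-j$. Then $\mathcal S_k\subseteq\operatorname{span}\{p_{i-1},q_i,\dots,q_{k-1}\}$. The range of $G(c)-I$ lies in $\operatorname{span}\{p,q\}$, so induction gives
$$W_i^Tq_{i+l}=U(c_i)\cdots U(c_{i+l-1})q\in v_l+\operatorname{span}\{p,v_0,\dots,v_{l-1}\},\qquad l\le j.$$
Hence $\omega_k\ge\operatorname{dist}\{v_j,\operatorname{span}(v_0,\dots,v_{j-1})\}$. Applying $V^{m-1-j}$ shows that this distance is at least $\eta$, which is (a).

*Step 3: local quadratic models.* Let $H_k=W_kA(c_k)W_k^T/h_k$. Since $U(c_k)$ commutes with $A(c_k)$, we have $H_{k+1}-H_k=o(1)$. The series
$$\frac{W_k^Tx_k}{\sigma_k}=\sum_{j\ge0}\frac{h_{k+j}\sigma_{k+j}}{\bar c_{k+j}\sigma_k}\,U(c_k)\cdots U(c_{k+j})p$$
has a uniform geometric majorant. By (9), its sum is therefore $h_kA(c_k)^{-1}q+o(1)$. In the same way, $2f_k/\sigma_k^2=h_k/(1-c_k^2)+o(1)$. Thus
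$$H_kx_k=g_k+o(\sigma_k),\qquad \tfrac12x_k^TH_kx_k=f_k+o(\sigma_k^2),\qquad\tfrac12z_k^TH_kz_k=\hat f_k+o(\sigma_k^2).\tag{11}$$
The third relation follows from the first two by writing $z_k=x_{k+1}-(1-\tau_k)s_k$.

We also obtain $\|x_k\|\asymp\|z_k\|\asymp\sigma_k$, $\|x_{k+1}\|/\|x_k\|=c_k+o(1)$ and $f_{k+1}/f_k=c_k^2+o(1)$. For $k\ge N$, all error terms vanish and $H_k=H_N$. This proves (b).

*Step 4: the function.* The numbers $\log\|x_k\|$ decrease, with gaps bounded below. Interpolating by convex combinations with a fixed smooth cutoff gives a smooth matrix function $H$ with $H(\log\|x_k\|)=H_k$ and $H',H''=o(1)$. It is constant outside $[\log\|x_N\|,\log\|x_0\|]$.

Put $f^0(x)=\frac12x^TH(\log\|x\|)x$. This function is quadratic for $\|x\|\le\|x_N\|$, and $\nabla^2f^0=H+o(1)$. By (11), it matches the prescribed values up to $o(\sigma_k^2)$ and the prescribed gradients up to $o(\sigma_k)$. The match is exact for $k\ge N$.

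In the list $f_0>f_1>\hat f_1>f_2>\hat f_2>\cdots$, consecutive ratios stay away from $1$, uniformly in $N$. On a ball $B(z,\delta\|z\|)$, the function $\log f^0$ varies by $O(\delta)$. So for a small fixed $\delta$, these balls around all the points $z=x_k,z_k$ are disjoint.

Fix a smooth $\psi$ that is supported in the unit ball and equals $1$ near $0$. In each ball, add
$$\psi\Big(\frac{x-z}{\delta\|z\|}\Big)\big(a+b^T(x-z)\big),$$
where $a=o(\|z\|^2)$ and $b=o(\|z\|)$ correct the value and, if $z=x_k$, the gradient. Only finitely many corrections are nonzero, and they change the Hessian by $o(1)$. For large $N$, the resulting function satisfies Assumption 1. $\square$

## 3 Convergence Analysis

We now show that no run is slower than these constructions suggest. Put $E_k=2(f_k-f(x^*))$. The first lemma reduces the problem to quadratics.

**Lemma 4.** *Suppose Assumption 1 holds, and an SMCG run satisfies $\liminf\omega_k\ge\eta$ and $\limsup\|x_k-x^*\|^{1/k}>\theta>0$. Let $A=\nabla^2f(x^*)$. Then the quadratic $\frac12x^TAx$ has an exact run with $\omega_k\ge\eta$ for $k\ge m$ and*
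$$E_k\ge\theta^{2k}E_0\qquad\text{for all }k\ge0.\tag{12}$$

*Proof.* The denominator in (2) is at least $\frac12\|y\|^2\|g\|^2$, and $\mu\|s\|\le\|y\|\le L\|s\|$. Hence $\|d_k\|=O(\|g_k\|)$. Minimizing the model over the plane is at least as good as minimizing it along $g_k$, so
$$-g_k^Td_k\ge\|g_k\|^4/\rho\ge2\|g_k\|^2/(3L).$$
Since $y_k^Td_k=(1+o(1))|g_k^Td_k|$, the stepsizes eventually lie between two positive constants. Moreover,
$$f_k-f_{k+1}\ge-g_{k+1}^Ts_k+\tfrac\mu2\|s_k\|^2,$$
which is eventually at least a positive constant times $\|g_k\|^2$. Thus $x_k\to x^*$, the sequence $E_k$ is eventually decreasing, and $\theta<1$.

The sequence $e_k=\theta^{-2k}E_k$ is unbounded, and eventually $e_{k+1}\le\theta^{-2}e_k$. For large $i$, choose $l>i$ with $e_l>\theta^{-2i}e_i$, and let $k_i$ minimize $e_k$ over $i\le k\le l$. Then $l-k_i>i$, and so
$$\theta^{2j}E_{k_i}\le E_{k_i+j}\le E_{k_i},\qquad0\le j\le i.$$

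Along a diagonal subsequence, $(x_{k_i+j}-x^*)/\sqrt{E_{k_i}}$ converges for every $j$ to a nonzero vector $\tilde x_j$. The rescaled gradients converge to $A\tilde x_j$, and the limit sequence satisfies (12). Formula (2) is continuous and homogeneous of degree one in $(g,s,y)$, so the limit is an exact run. For fixed coefficients $a_l$, the inequality
$$\Big\|g_k-\sum_{l=1}^ma_ls_{k-l}\Big\|\ge\omega_k\|g_k\|$$
passes to the limit. This gives the bound on $\omega_k$. $\square$

In Lemmas 5–7, $f(x)=\frac12x^TAx$ with $\mu I\preceq A\preceq LI$. We write
$$q_k=\frac{g_k}{\|g_k\|},\qquad\gamma_k=\sqrt{\frac{E_{k+1}}{E_k}},\qquad b_k=\frac{\|g_k\|^2}{E_k}\in[\mu,L].$$

**Lemma 5.** *On an exact run, for $k\ge2$, the gradient $g_k$ is orthogonal to $s_{k-1}$, $s_{k-2}$ and $g_{k-1}$. Moreover, $1-\gamma_k^2=h_kb_k$, $h_k\ge1/L$, and*
$$Aq_k=-a_kq_{k+1}+(q_k^TAq_k)\,q_k-a_{k-1}q_{k-1},\qquad a_k=\frac{\|g_{k+1}\|}{h_k\|g_k\|}.\tag{13}$$

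*Proof.* By (4), $s_k^TAs_{k-1}=0$ for $k\ge1$. Hence $g_{k+1}$ is orthogonal to $s_k$ and $s_{k-1}$, and so to $g_k\in\operatorname{span}\{s_k,s_{k-1}\}$. Also $E_k-E_{k+1}=s_k^Ty_k=h_k\|g_k\|^2$.

For $k\ge2$, multiplying (4) by $A$ gives
$$Ag_k=\frac{g_k-g_{k+1}}{h_k}+\frac{\|g_k\|^2}{h_{k-1}\|g_{k-1}\|^2}(g_k-g_{k-1}).$$
This is (13), and it shows that $1/h_k\le q_k^TAq_k\le L$. $\square$

The next lemma is the main estimate. It uses only orthogonality, and not the formula for the direction. Its convexity argument is the one behind Kingman's theorem on Perron roots [8].

**Lemma 6.** *Suppose a sequence with nonzero gradients satisfies (12) and, for all large $k$,*
$$g_k\perp s_{k-1},\dots,s_{k-m}\qquad\text{and}\qquad g_k\perp g_{k-1},\dots,g_{k-m+1}.\tag{14}$$
*Then $\theta\le r_m(\kappa)$.*

*Proof.* Put $r=r_m(\kappa)$. Consider a late window $k,\dots,k+m$, and relabel it as $0,\dots,m$. Consecutive gradients are orthogonal, so $s_j\ne0$. Hence $E_j-E_{j+1}=s_j^TAs_j>0$ and $0<\gamma_j<1$.

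For $i\le j$, (14) gives $g_i^TA^{-1}g_j=x_i^Tg_j=E_j$. Therefore
$$M_{ij}:=q_i^TA^{-1}q_j=\frac{\gamma_i\cdots\gamma_{j-1}}{\sqrt{b_ib_j}}.$$
We construct a function $P(\gamma,b)$, the same for every window, such that
$$P(\gamma,b)\le P(r\mathbf 1,\mathbf 1).\tag{15}$$

(i) Let $m$ be odd. The vectors $q_1,\dots,q_m$ are orthonormal, so $M=(M_{ij})_{i,j=1}^m$ has its spectrum in $[1/L,1/\mu]$. Let $u>0$ be the unit Perron vector of $K_m(r)$. Let $v>0$ be the unit Perron vector of $K_m(r)^{-1}$ with alternated signs. Define
$$P=(u^TMu)\Big(b_1v_1^2+\sum_{i=1}^{m-1}\frac{\big(v_{i+1}\sqrt{b_{i+1}}+\gamma_iv_i\sqrt{b_i}\big)^2}{1-\gamma_i^2}\Big).$$
By (7), the second factor is the quadratic form of $M^{-1}$ at the unit vector $((-1)^iv_i)$. Hence $P\le\kappa=\operatorname{cond}K_m(r)=P(r\mathbf1,\mathbf1)$.

(ii) Let $m$ be even. Let $u>0$ be the unit Perron vector of $K_{m/2}(r^2)$, and put $v=\sum_iu_iq_{2i-1}$. This is a unit vector. By (14), the steps $s_0,\dots,s_{m-1}$ are mutually $A$-conjugate, and
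$$v^Ty_{2i-2}=-v^Ty_{2i-1}=u_i\|g_{2i-1}\|.$$
Bessel's inequality in the $A$-inner product gives
$$v^TAv\ge\sum_{j=0}^{m-1}\frac{(v^Ty_j)^2}{E_j-E_{j+1}}=\sum_iu_i^2\,b_{2i-1}\Big(\frac{\gamma_{2i-2}^2}{1-\gamma_{2i-2}^2}+\frac1{1-\gamma_{2i-1}^2}\Big).$$
Let $P$ be the product of the last sum and $v^TA^{-1}v=\sum_{i,j}u_iu_jM_{2i-1,2j-1}$. The Kantorovich inequality and (8) give
$$P\le(v^TAv)(v^TA^{-1}v)\le\frac{(\kappa+1)^2}{4\kappa}=P(r\mathbf1,\mathbf1).$$

In both cases, expanding $1/(1-\gamma_i^2)$ writes $P$ as a convergent sum of monomials with nonnegative coefficients. By Hölder's inequality, $\log P$ is convex in $(\log\gamma,\log b)$. Also, $P$ is nondecreasing and nonconstant in $\gamma$, and homogeneous of degree zero in $b$.

Take the tangent plane of $\log P$ at $(r\mathbf1,\mathbf1)$ and return to the original indices. Then (15) gives
$$\sum_i\varpi_i\log\frac{\gamma_{k+i}}r+\sum_i\varpi_i'\log b_{k+i}\le0,$$
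with constants satisfying $\varpi_i\ge0$, $\sum\varpi_i>0$ and $\sum\varpi_i'=0$.

Sum this over $k_0\le k<N$. The second terms telescope to $O(1)$, because $b_k\in[\mu,L]$. By (12), $\sum_k\log\gamma_{k+i}\ge N\log\theta-O(1)$. Hence $N\log(\theta/r)\le O(1)$ as $N\to\infty$, and $\theta\le r$. $\square$

For $\eta<1$ we use a fact that also underlies [7, 11]: nearly orthogonal gradients cannot all point along one error vector. The orthogonality of consecutive gradients then produces the sharp constant.

**Lemma 7.** *Let $m\ge3$, $\nu=\lfloor(m-1)/2\rfloor$ and $0<\eta<1$. Suppose an exact run satisfies (12) and $\omega_k\ge\eta$ for $k\ge m$. Then, with $\lambda=-2\log\theta$,*
$$\kappa\lambda\big(\Gamma_\eta^{-1/2}+m^{-1/2}+2m\sqrt\kappa\,\lambda\big)^2\ge\max\{1,\ 4\theta(\eta/2)^{1/\nu}\}.\tag{16}$$

*Proof.* Let AM and GM denote arithmetic and geometric means over $m+2\le k<m+2+N$, where $N\to\infty$ through multiples of $m\nu$. Put
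$$\ell_k=1-\gamma_k^2,\qquad\hat x_k=x_k/\|x_k\|,\qquad\chi_k=q_k^T\hat x_k>0.$$
Since $\ell_k\le-\log\gamma_k^2$, (12) gives $\mathrm{AM}(\ell)\le\lambda+o(1)$. Also
$$\chi_k^2=\frac{E_k^2}{\|g_k\|^2\|x_k\|^2}\ge\frac\mu{b_k}.$$
By Lemma 5, $\mu h_k\le\ell_k\chi_k^2$, and therefore
$$\mu\,\mathrm{GM}(h)\le\mathrm{AM}(\ell)\,\mathrm{AM}(\chi)^2.\tag{17}$$
In the two estimates below we use that $q_{k-1},\dots,q_{k-m+1}\in\mathcal S_k$, which follows from (4).

(i) *A lower bound for $\mathrm{GM}(h)$.* Let $T$ be the monic Chebyshev polynomial of degree $\nu$ on $[0,L]$, so that $\|T(A)\|\le2(L/4)^\nu$. By (13),
$$T(A)q_k\in\pm a_k\cdots a_{k+\nu-1}\,q_{k+\nu}+\operatorname{span}\{q_{k-\nu},\dots,q_{k+\nu-1}\}.$$
This span lies in $\mathcal S_{k+\nu}$, so $\eta\,a_k\cdots a_{k+\nu-1}\le2(L/4)^\nu$. Multiply these inequalities over disjoint blocks, and use $\|g_k\|^2\ge\mu\theta^{2k}E_0$. Together with $h_k\ge1/L$, this gives
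$$L\,\mathrm{GM}(h)\ge\max\{1,\ 4\theta(\eta/2)^{1/\nu}\}-o(1).\tag{18}$$

(ii) *An upper bound for $\mathrm{AM}(\chi)$.* Label a block of $m$ consecutive indices as $1,\dots,m$. Put $\zeta_j=q_j^T\hat x_1$ and $\epsilon=\sqrt{1-\eta^2}$. Let $P_j$ be the orthogonal projector onto $\operatorname{span}\{q_1,\dots,q_j\}$.

For $j\ge2$, the vector $P_{j-1}q_j$ has norm at most $\epsilon$ and is orthogonal to $q_{j-1}$. Hence
$$|\zeta_1|=\|P_1\hat x_1\|,\qquad|\zeta_j|\le\epsilon\sqrt{1-\zeta_{j-1}^2}+\|(P_j-P_{j-1})\hat x_1\|.$$
The squares of the projector terms sum to at most $1$. By Minkowski's inequality, $\zeta=(\frac1m\sum\zeta_j^2)^{1/2}$ satisfies
$$\zeta\le\epsilon\sqrt{1-\zeta^2}+m^{-1/2}.$$
The decreasing function $\zeta\mapsto\epsilon\sqrt{1-\zeta^2}$ has the fixed point $\Gamma_\eta^{-1/2}$. So $\zeta\le\Gamma_\eta^{-1/2}+m^{-1/2}$.

It remains to compare $\chi_j$ with $\zeta_j$. We have $\|s_k\|^2\le\ell_kE_k/\mu$, $\|x_k\|^2\ge E_k/b_k$ and $b_k\le L\ell_k$. Thus
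$$\|\hat x_{k+1}-\hat x_k\|\le2\|s_k\|/\|x_k\|\le2\sqrt\kappa\,\ell_k,$$
and so $\chi_j\le|\zeta_j|+2\sqrt\kappa\sum_{i=1}^m\ell_i$. Averaging over disjoint blocks yields
$$\mathrm{AM}(\chi)\le\Gamma_\eta^{-1/2}+m^{-1/2}+2m\sqrt\kappa\,\lambda+o(1).$$
Substituting this and (18) into (17) proves (16). $\square$

**Theorem 1.** *For every $m\ge2$ and $\kappa>1$,*
$$R(m,1,\kappa)=r_m(\kappa),\qquad R(m,0,\kappa)=r_2(\kappa).$$
*Consequently $\Gamma(m,1,\kappa)\le m$, $\lim_{m\to\infty}\Gamma(m,1,\kappa)=\sqrt\kappa$, and*
$$\lim_{\kappa\to\infty}\Gamma(m,1,\kappa)=\begin{cases}m,&m\text{ even},\\ m\cos^2\dfrac{\pi}{2m},&m\text{ odd}.\end{cases}$$

*Proof.* By (4), an exact run with $\omega_k=1$ for $k\ge m$ satisfies (14). Lemmas 4 and 6 therefore give $R(m,1,\kappa)\le r_m(\kappa)$. Conversely, Lemmas 1, 2(a) and 3 realize every factor $0<r<r_m(\kappa)$.

For $\eta=0$, Lemma 5 shows that every exact run on a quadratic satisfies (14) with $m=2$. The examples with memory $2$ give the matching lower bound. The remaining statements follow from Lemma 1. $\square$

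**Corollary 1.** *Consider the window method of length $m-1$ in [9], in which $x_{k+1}$ minimizes $f$ over*
$$x_k+\operatorname{span}\{g_k,\dots,g_{k-m+2},\,s_{k-1},\dots,s_{k-m+1}\},$$
*with negative indices omitted. Under Assumption 1, the supremum of $\limsup\|x_k-x^*\|^{1/k}$ over its runs is $r_m(\kappa)$.*

*Proof.* Each step is at least as good as a steepest descent step, so $f_k$ decreases to $f(x^*)$. The optimality conditions give (14), and these relations survive the rescaling in the proof of Lemma 4. Lemma 6 then gives the upper bound.

Conversely, the runs of Lemma 3 with $\eta=1$ satisfy (14) and $s_k\in\operatorname{span}\{g_k,s_{k-1}\}$. So they are also runs of the window method. $\square$

**Remark 1.** The $C^2$ assumption matters in Corollary 1. For $m\ge7$ and large $\kappa$, the examples of [9, Theorem 4.2] have a Lipschitz gradient and the slower factor $1-(m+1)/\kappa$.

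**Theorem 2.** *Let $0<\eta<1$, $\Gamma_\eta=1+1/(1-\eta^2)$, $m\ge3$ and $\nu=\lfloor(m-1)/2\rfloor$. For $\kappa>4(m+1)^2$,*
$$\frac{\kappa}{\Gamma(m,\eta,\kappa)}\ge\frac{\kappa-1}{\Gamma_\eta}-2m.\tag{19}$$
*Moreover,*
$$\frac{\max\{1/4,\ (\eta/2)^{1/\nu}\}}{\big(\Gamma_\eta^{-1/2}+m^{-1/2}\big)^2}\le\liminf_{\kappa\to\infty}\Gamma(m,\eta,\kappa)\le\limsup_{\kappa\to\infty}\Gamma(m,\eta,\kappa)\le\min\{m,\Gamma_\eta\}.\tag{20}$$
*The left side of (20) is at least $\frac1{16}\min\{m,\Gamma_\eta\}$, and it tends to $\Gamma_\eta$ as $m\to\infty$.*

*Proof.* Lemmas 2(b) and 3 realize every $r\in(0,1)$ with
$$1+\Gamma_\eta\Big(\frac{1+r}{1-r}+2m\Big)<\kappa.$$
This proves (19). Together with $\Gamma(m,\eta,\kappa)\le\Gamma(m,1,\kappa)\le m$, it gives the last inequality in (20).

By Lemmas 4 and 7, (16) holds for every $0<\theta<R(m,\eta,\kappa)$, and hence for $\theta=R$. Since $\Gamma\le m$, we have $\lambda=O(1/\kappa)$ and $\kappa\lambda=4\Gamma+o(1)$ as $\kappa\to\infty$. This proves the first inequality. The last two assertions follow by inspection. $\square$

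Finally, we consider Algorithm 1 of [15] in exact arithmetic, with its stopping test disabled. Two details are not specified there. We take the first stepsize to be exact. We update the restart counters as in Dai and Kou [2]: IterRestart counts the steps since the last restart, and IterQuad counts consecutive steps on which $f_{k+1}-f_k$ is close to $\frac12(g_k+g_{k+1})^Ts_k$. The other symbols in the next theorem are those of [15].

**Theorem 3.** *Suppose $[\mu,L]\subseteq[\bar\xi_1,\bar\xi_2]$, $[1,3]\subseteq[\alpha_{\min},\alpha_{\max}]$, $\delta_k\le0.05$ and $\eta>\tilde\eta_0$. Then RL_SMCG generates each run of Lemma 3, after a constant is added to $f$, and never enters the RQN iteration. In particular, for every $\tilde\eta_0<1$ and $0<r<r_m(\kappa)$, it has a run with $\omega_k=1$ at every step and convergence factor $r$.*

*Proof.* Add a constant so that $f(x^*)\ge f_0/2>0$, and argue by induction on $k$. By Lemma 3(c), the indicator of nonquadratic behavior in [15] is
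$$t_k=\Big|\frac{2(f_{k-1}-f_k+g_k^Ts_{k-1})}{s_{k-1}^Ty_{k-1}}-1\Big|=0.$$
For the same reason the two counters remain equal. A restart requires them to differ, so none occurs.

The curvature safeguard holds because $[\mu,L]\subseteq[\bar\xi_1,\bar\xi_2]$. The algorithm therefore chooses the direction (2) and the interpolation stepsize. By Lemma 3(d), the first point tested by the line search is $x_{k+1}$.

The reference value satisfies $f_k\le C_k\le f_0$, so $C_k-f_{k+1}\le C_k/2$. The nonmonotonicity weight is then $0.9$, and $Q_{k+1}\le10$. Hence
$$f_{k+1}=f_k+\tfrac12g_k^Ts_k\le C_k+Q_{k+1}\delta_k\,g_k^Ts_k,$$
which is the generalized decrease condition. Since $g_{k+1}^Ts_k=0$, the Wolfe curvature condition holds and the acceleration criterion fails. Finally, $\omega_{k+1}\ge\eta>\tilde\eta_0$, so the state remains SMCG. $\square$

**Remark 2.** Algorithm 1 of [15] has no periodic restart. An implementation that restarts after a fixed multiple of $n$ steps would eventually leave these runs. Adding unused variables postpones that restart for as long as desired.

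## 4 Numerical Values

The numbers below are evaluations of the formulas above, not results of experiments.

The first table gives the limiting speedup when the test is passed perfectly. An odd memory is worth less than its size suggests.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 |
|---|---|---|---|---|---|---|---|
| $\lim_{\kappa\to\infty}\Gamma(m,1,\kappa)$ | 2 | 2.25 | 4 | 4.52 | 6 | 6.65 | 10.78 |

The second table gives the ceiling imposed by the threshold.

| $\eta$ | $10^{-9}$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\Gamma_\eta$ | $\approx2+10^{-18}$ | 2.33 | 6.26 | 51.25 |

For example, take $m=11$ and $\kappa=10^8$, where linear CG has speedup $10^4$. By Theorems 1 and 3, no threshold lets RL_SMCG guarantee a speedup above $11$, already in $\mathbb R^{12}$. With $\tilde\eta_0=10^{-9}$, inequality (19) lowers this ceiling to $2.000001$. The limiting speedup with no test at all is $2$.

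For comparison, CG restarted every $m$ steps on a quadratic has the Chebyshev bound $1-2m/\kappa+O(\kappa^{-2})$ per step. Its limiting speedup is $m$, and it needs no window of stored directions.

## 5 Conclusions

The guarantee given by the limited memory orthogonality test has been quantified. When the test is passed perfectly, the worst-case factor is exactly $r_m(\kappa)$, defined by (8), so an accelerated guarantee needs memory of order at least $\sqrt\kappa$. With a fixed threshold $\eta<1$, the limiting speedup saturates at $1+1/(1-\eta^2)$. The slow runs never call the RQN iteration, so improving that iteration cannot remove them.

These are asymptotic worst-case results in exact arithmetic, and they do not conflict with the usefulness of the test against rounding errors. The upper bounds do not cover runs that enter the RQN iteration infinitely often. For $0<\eta<1$ and finite $m\ge3$, the exact value of $R(m,\eta,\kappa)$ remains open.
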